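# Non-Parametric Learning of Stochastic Differential Equations from Unlabeled Snapshots with Minimax Rates of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of a multi-dimensional stochastic differential equation from $M$ snapshots of $N$ indistinguishable particles. The marginal laws do not determine the equation. We show that the snapshots nevertheless allow one to recover the time-dependent drift and diffusion matrix by least squares, without tracking any particle. For sufficiently smooth coefficients we determine the minimax rates, up to logarithms, for every $N$. In dimension $n$, labels are unnecessary as long as $N\le M^{n/2}$. Beyond this threshold the information saturates, and for much larger $N$ consistent estimation becomes impossible. The lower bounds rest on a new inequality for the Fisher information of unlabeled particles, which is uniform in their number.

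## 1. Introduction

Let $N$ particles $X_1,\dots,X_N$ move independently on the torus $\mathbb T^n=\mathbb R^n/\mathbb Z^n$, $n\ge2$, according to the stochastic differential equation (SDE)

$$
dX(t)=b(t,X(t))\,dt+\sqrt{a(t,X(t))}\,dW_t,\qquad t\in[0,1]. \tag{1.1}
$$

The drift $b$, the diffusion matrix $a$ and the initial density $\rho_0$ are unknown. At the times $t_\ell=\ell\Delta$, where $\Delta=1/M$, we record the unordered sets

$$
\mathcal X_\ell\triangleq\{X_1(t_\ell),\dots,X_N(t_\ell)\},\qquad \ell=0,\dots,M.
$$

We call them *snapshots*. They are what a camera records when it films identical molecules or tracers. Our aim is to determine how accurately $a$ and $b$ can be learned from them.

### 1.1. Related Work

Bonalli and Rudi [5] start from samples $X(t_\ell,\omega_j)$, which they use only through the sets $\mathcal X_\ell$. They estimate the marginal densities, fit the Fokker–Planck equation, and obtain non-asymptotic rates which improve with regularity. These rates concern the marginals of the learned equation, as do those of the controlled extension [6]. They ask under what conditions stronger, $L^p$ norm-based rates can be obtained.

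The obstacle is that very different equations have the same marginals. If a fresh population is drawn at each time, structural assumptions are therefore needed, such as gradient drift, linearity or time homogeneity [13, 17, 18]. If labeled trajectories are available, the problem is one of regression [8, 10].

Our setting lies between these two: the particles persist, but their labels are lost. Inference from correlations between successive frames goes back to Smoluchowski and is used in microscopy [19]. Goldenshluger and Jacobovic [12] analyze it for functionals of the displacement law of a homogeneous Poisson system. Chertkov et al. [7] approximate the likelihood by message passing, Kunisky and Niles-Weed [15] study recovery of the matching, and Beier et al. [4] estimate a transfer operator from many batches of unpaired points. Two snapshots form a *broken sample* [9], whose likelihood ratio against independence was expanded in orthogonal polynomials in [3, 14]. Coefficient estimation from local fluctuations of a linear stochastic PDE is treated in [1]. To our knowledge, minimax rates for $(a,b)$ from unlabeled snapshots have not been obtained before.

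### 1.2. Outline and Contributions

Let $s$ be the regularity of the coefficients, and set

$$
\sigma\triangleq\frac{s}{2s+n+2},\qquad N_*\triangleq N\wedge M^{n/2}.
$$

The analysis has three parts.

**A. Regression without tracking.** We attach to each observed point a weighted sum over all points of the next few snapshots. The weights reproduce the increment of the particle itself. They contain no low frequencies, so that the other particles nearly cancel. We then regress these sums on $(t,x)$.

**B. Saturation of the information.** For perturbations which preserve the marginals, we show that $N$ unlabeled particles are essentially no more informative than $N_*$ labeled ones. The proof uses only the invariance of the data under exchanges of partners.

**C. Loss of the information.** At the scale $\sqrt\Delta$, a snapshot has relative fluctuations of size $(NM^{-n/2})^{-1/2}$, while the unknown density may oscillate by $M^{-s/2}$. We show that these oscillations can imitate a change of the coefficients. Without labels, one cannot avoid this by following a smaller subpopulation.

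**Meta-Theorem.** *For $s$ large enough and every $N$, the minimax $L^2$ errors for the drift and the diffusion matrix are, up to powers of $\log M$,*

$$
\begin{aligned}
r_b&\triangleq1\wedge\Big(N_*^{-\sigma}+NM^{-s-(n-1)/2}\Big),\\
r_a&\triangleq1\wedge\Big((MN_*)^{-\sigma}+N^{-s/n}+NM^{-s-n/2}\Big).
\end{aligned}\tag{1.2}
$$

*The learned equation reproduces the paths of (1.1) with root mean square error at most $r_a+r_b$, up to the same factors.*

For the drift, this gives three regimes.

| Number of particles | Minimax error | Effect of adding particles |
|---|---|---|
| $N\le M^{n/2}$ | $N^{-\sigma}$ | same gain as with labels |
| $M^{n/2}\le N\le M^{s+(n-1-n\sigma)/2}$ | $M^{-n\sigma/2}$ | none |
| larger $N$ | $1\wedge NM^{-s-(n-1)/2}$ | the error grows |

In the second regime a particle travels many interparticle distances between two snapshots, yet the whole equation is recovered. For periodic coefficients and a persistent population, this answers the question of [5].

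### 1.3. Paper Organization

Sections 2–4 collect the notation and the tools. Section 5 contains the estimator and the main theorems. Sections 6 and 7 discuss computation and open questions. Part C is proved in Section 8, and the lemmas of Section 3 are proved in Appendix A.

## 2. Notation and Preliminary Results

Fix a non-integer $s>2$ and $L\ge2$. Let $\|\cdot\|_s$ be the parabolic Hölder norm on $[0,1]\times\mathbb T^n$, of order $s$ in space and $s/2$ in time [16]. For vectors and matrices we take the maximum over the entries. We work on the class

$$
\Theta\triangleq\big\{(a,b,\rho_0):\ \|a\|_s,\ \|b\|_s,\ \|\rho_0\|_{C^s}\le L,\quad a\succeq I/L,\quad \rho_0\ge1/L\big\}.
$$

Constants $c,C>0$ depend only on $(n,s,L)$, and $M$ is larger than such a constant. We write $A\lesssim B$ for $A\le C(\log M)^CB$. The $L^2$ norm is $\|\cdot\|$.

Let $\mathcal L=\frac12a:\nabla^2+b\cdot\nabla$. We denote by $\rho_t$ the density of $X(t)$, by $p_{t,t'}(x,y)$ the transition density, and by $P_{t,t'}$ the transition operator. The periodized $\mathcal N(0,\tau I)$ density is $\Gamma_\tau$. For bounded $\tau$ it is comparable to $\tau^{-n/2}e^{-|w|^2/2\tau}$, where $|w|$ is the distance to $0$ in $\mathbb T^n$.

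We use three classical facts, uniformly on $\Theta$. First, Schauder theory [16, Theorem IV.5.1] and the maximum principle give

$$
\|\rho\|_s\le C,\qquad \rho\ge c. \tag{2.1}
$$

Second, if $a\preceq\lambda_0I$ and $\lambda>\lambda_0$, with $\lambda_0,\lambda$ fixed, then $p=p_{t,t+\tau}(x,y)$ satisfies

$$
p\ge c\,\Gamma_{c\tau}(y-x),\qquad p+\sqrt\tau\,\big(|\nabla_xp|+|\nabla_yp|\big)\le C\,\Gamma_{\lambda\tau}(y-x). \tag{2.2}
$$

The same bounds hold on $\mathbb R^n$. The lower bound is from [2]. The upper bounds are those of [11, Chapter 1], applied to the equation and to its adjoint.

Third, let $\Pi_K$ be the Fourier projection on the frequencies $|k|_\infty\le K$. The de la Vallée Poussin operators $S_K$ take values in the range of $\Pi_K$, are uniformly bounded on $L^\infty$, and satisfy

$$
\|f-S_Kf\|_\infty\le CK^{-s}\|f\|_{C^s}. \tag{2.3}
$$

## 3. Stochastic Differential Equations and Their Snapshots

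List the points of each snapshot in an independent, uniformly random order. Summing over labelings shows that the data have density

$$
\prod_{j=1}^N\rho_0(x_{0,j})\ \prod_{\ell=0}^{M-1}\frac1{N!}\sum_{\pi\in\mathfrak S_N}\prod_{j=1}^Np_{t_\ell,t_{\ell+1}}(x_{\ell,j},x_{\ell+1,\pi(j)}). \tag{3.1}
$$

In particular, $(\mathcal X_\ell)$ is a Markov chain.

We need three properties of a single particle. Let $(P,f,d)$ stand for either $(w_i,b_i,1)$ or $(w_iw_{i'},a_{ii'},2)$. Thus $P$ is a monomial of degree $d$ and $f$ is the associated coefficient. Set $m_0=\lceil s/2\rceil+1$, and choose $c_1,\dots,c_{m_0}$ such that $\sum_ic_ii^j=\mathbf 1_{j=1}$ for $1\le j\le m_0$. Such combinations of lags were used by Stanton [20].

**Lemma 3.1.** *For the lift of $X$ to $\mathbb R^n$ and $t+m_0\Delta\le1$,*

$$
\Big|\frac1\Delta\sum_{i=1}^{m_0}c_i\,\mathbb E\big[P(X(t+i\Delta)-x)\mid X(t)=x\big]-f(t,x)\Big|\le C\Delta^{s/2}.
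$$

**Lemma 3.2.** *For $K\ge1$ and $t\le t'$, the operator $(I-\Pi_K)\rho_tP_{t,t'}(I-\Pi_K)$ has norm at most $C\min\{1,K^{-2}(t'-t)^{-1}\}$ on $L^2$.*

**Lemma 3.3.** *If $0.95I\preceq a\preceq1.05I$, then $p_{t,t+\Delta}(x,y)\ge c\,\Gamma_{0.8\Delta}(y-x)$.*

## 4. Useful Results on Unlabeled Pairs

Let $p$ be a continuous positive probability density on $\mathbb T^n\times\mathbb T^n$, and let $Z_j=(X_j,Y_j)$, $j\le N$, be independent with law $p$. Fix a function $F$ of the two sets $\{X_j\}$ and $\{Y_j\}$, with $\mathbb EF^2\le1$. Let $\mathcal H\triangleq L^2(dx\,dy/p)$. For $k\le N$ and $Q\in\mathcal H^{\otimes k}$, define

$$
\Lambda(Q)\triangleq\int F(z_1,\dots,z_N)\,Q(z_1,\dots,z_k)\prod_{j>k}p(z_j)\,dz.
$$

Tensor products over *different particles* are written by juxtaposition: $qq'$ means $q(z_1)q'(z_2)$, and powers are understood in the same way. We reserve $f\otimes g$ for the one-particle function $f(x)g(y)$.

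Inside $\Lambda$ the factors commute, and $p$ acts as a unit, which we write as $1$. The map $q\mapsto q^\circ\triangleq q-(\int q)p$ is the orthogonal projection of $\mathcal H$ on the subspace $\mathcal H_0$ of functions with zero integral.

**Lemma 4.1.**

1. *If $p$ depends on a parameter, with bounded derivative $\dot p$, then the score $S$ of the two sets satisfies $\mathbb E[FS]=N\Lambda(\dot p)$.*
2. *Exchanging the $y$-variables of two particles in $Q$ does not change $\Lambda(Q)$. In particular, inside any product we may use the rule*
$$
(f\otimes g)(f'\otimes g')\equiv(f\otimes g')(f'\otimes g). \tag{4.1}
$$
3. *If $Q\in\mathcal H_0^{\otimes k}$, then $|\Lambda(Q)|\le(k/N)^{k/2}\|Q\|_{\mathcal H^{\otimes k}}$.*

*Proof.* The first claim follows by differentiating $\int F\,dp^{\otimes N}$, and the second from the symmetry of $F$. For the third, let $h=Q/p^{\otimes k}$. The $\binom Nk$ variables $h(Z_{j_1},\dots,Z_{j_k})$, $j_1<\dots<j_k$, are orthogonal, as in Hoeffding's decomposition. Each has norm $\|Q\|_{\mathcal H^{\otimes k}}$ and inner product $\Lambda(Q)$ with $F$. We conclude by Bessel's inequality and $\binom Nk\ge(N/k)^k$. ∎

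By part 3, a term of degree one contributes $O(\sqrt N)$ to $N\Lambda(\dot p)$, whereas a term of degree two contributes $O(1)$. We will use (4.1) to turn the former into the latter.

## 5. Learning Stochastic Differential Equations

Define the minimax risk

$$
\mathcal R_b\triangleq\inf_{\widehat b}\ \sup_\Theta\ \big(\mathbb E\|\widehat b-b\|^2_{L^2([0,1]\times\mathbb T^n)}\big)^{1/2},
$$

where $\widehat b$ is any function of the snapshots. Define $\mathcal R_a$ in the same way.

### 5.1. The learning problem and its accuracy

Let $R=A\sqrt{\Delta\log M}$, with $A$ a large constant, and $J=\lfloor1/(16R)\rfloor$. Let $B_R$ be the ball of radius $R$ about $0$. Since $(2J+1)^n|B_R|\le1/2$, the equation

$$
g=\mathbf 1_{B_R}\,(P+\Pi_Jg) \tag{5.1}
$$

has a unique bounded solution, by contraction, and $\|g\|_\infty\le2R^d$. The kernel $G\triangleq g-\Pi_Jg$ satisfies

$$
G=P\ \text{on }B_R,\qquad \Pi_JG=0,\qquad \|G\|_\infty\le CR^d,\qquad \|G\|\le CR^{d+n/2}. \tag{5.2}
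$$

Its Fourier coefficients are bounded by $CR^{d+n}$. To each $x\in\mathcal X_\ell$, $\ell\le M-m_0$, we attach the response

$$
Y_\ell(x)\triangleq\frac1\Delta\sum_{i=1}^{m_0}c_i\sum_{y\in\mathcal X_{\ell+i}}G(y-x).
$$

**Definition 5.1.** Split $[0,1]$ into $K^2$ equal blocks. On each block, fit the responses by least squares with a function which is a polynomial of degree at most $m_0$ in $t$ and a trigonometric polynomial of degree at most $K$ in $x$. The estimator $\widehat f$ is this fit, truncated to $[-L,L]$. For the entries of $b$ and of $a$ we take, respectively,

$$
K=\big\lfloor N_*^{\sigma/s}\big\rfloor,\qquad K=\big\lfloor(MN_*)^{\sigma/s}\wedge(N/\log^2N)^{1/n}\big\rfloor.
$$

**Theorem 5.2.** *For every $N$, uniformly on $\Theta$, we have $\mathbb E\|\widehat b-b\|^2\lesssim r_b^2$ and $\mathbb E\|\widehat a-a\|^2\lesssim r_a^2$.*

*Proof.* Since $\widehat f$ is bounded, we may assume that $N$ is large and that $\eta\triangleq NM^{-s-n/2}\le1$. We have $K\le M^{1/2-c}$. Hence $K\le J/2$, and each block contains $B\asymp M/K^2$ usable snapshots.

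Fix a block. Let $\phi=(\phi_\lambda)$ be a real tensor-product orthonormal basis of the regression space, for the normalized Lebesgue measure. It has at most $CK^n$ elements, each bounded by $C$. We write $\operatorname{av}$ for the average over the $NB$ design points.

**1) The design.** The matrix $\operatorname{av}(\phi\phi^\top)$ is the mean of $N$ independent positive semidefinite matrices of norm at most $CK^n$. Its expectation dominates $cI$, by (2.1) and the equivalence of norms on polynomials in $t$. By the matrix Chernoff inequality [21, Theorem 1.1], it dominates $cI/2$ outside an event of probability

$$
CK^ne^{-cN/K^n}\le CK^{-2s}.
$$

**2) The particle itself.** Split $Y_\ell(X_j(t_\ell))$ into the contribution of particle $j$ and the contribution $O_{\ell,j}$ of the others.

An increment over a time at most $m_0\Delta$ leaves $B_R$ with conditional probability at most $CM^{-cA^2}$. By (5.2) and Lemma 3.1, the contribution of particle $j$ is therefore

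$$
f(t_\ell,X_j(t_\ell))+O(\Delta^{s/2})+\varepsilon_{\ell,j},
$$

where $\varepsilon_{\ell,j}$ is centered given the past at time $t_\ell$, and $\mathbb E\varepsilon_{\ell,j}^2\le C\Delta^{d-2}$. The terms $\phi_\lambda\varepsilon_{\ell,j}$ are orthogonal for different particles, and for times at least $m_0$ steps apart. Thus

$$
\mathbb E|\operatorname{av}(\phi\varepsilon)|^2\le CK^n\Delta^{d-2}/(NB).
$$

A Taylor expansion in time, followed by $S_K$, approximates $f$ uniformly within $CK^{-s}$ by an element of the regression space. Least squares is a projection for the empirical norm, and $\Delta^{s/2}\le K^{-s}$. By step 1, the mean square error on the block is therefore at most

$$
C\Big(K^{-2s}+\frac{K^{n+2}\Delta^{d-1}}N+\mathbb E|\operatorname{av}(\phi O)|^2\Big). \tag{5.3}
$$

**3) The mean of the other particles.** It suffices to treat one lag $i$. The corresponding coordinate of $\operatorname{av}(\phi O)$ is a multiple of

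$$
U_\lambda=\frac1{NB\Delta}\sum_{j\ne j'}H(X_j,X_{j'}),\qquad H(X,X')=\sum_\ell h_\ell\big(X(t_\ell),X'(t_{\ell+i})\big),
$$

where $h_\ell(x,y)=\phi_\lambda(t_\ell,x)G(y-x)$.

Put $g_\ell(x)=\int G(y-x)\rho_{t_{\ell+i}}(y)\,dy$. By (2.1), (2.3) and (5.2), we have $\Pi_Jg_\ell=0$ and $\|g_\ell\|\le CR^{d+n+s}$. Since $\phi_\lambda S_{J/2}\rho_{t_\ell}$ has degree at most $J$,

$$
\mathbb EU_\lambda=\frac{N-1}{B\Delta}\sum_\ell\int\phi_\lambda(t_\ell,\cdot)\,(\rho_{t_\ell}-S_{J/2}\rho_{t_\ell})\,g_\ell.
$$

Bessel's inequality gives

$$
\sum_\lambda(\mathbb EU_\lambda)^2\le C\big(NR^{d+n+2s}/\Delta\big)^2\lesssim\eta^2\Delta^{d-2}.
$$

**4) The variance of the other particles.** Hoeffding's decomposition gives

$$
\operatorname{Var}U_\lambda\le\frac C{B^2\Delta^2}\Big(\mathbb EH^2+N\,\mathbb E\big(\mathbb E[H|X]\big)^2+N\,\mathbb E\big(\mathbb E[H|X']\big)^2\Big).
$$

We have $\|h_\ell\|\le CR^{d+n/2}$. Integrating $h_\ell$ against the law of either variable gives a function of norm at most $CR^{d+n+s}$. Indeed, integration in $y$ gives $\phi_\lambda g_\ell$, and when integrating in $x$ we may again subtract $S_{J/2}\rho_{t_\ell}$.

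All these functions are annihilated by $\Pi_{J/2}$ in each variable. Apply Lemma 3.2, in tensor form for $h_\ell$. The expected product of two terms which are $l$ steps apart is then at most $C\min\{1,R^2/(l\Delta)\}$ times the product of their norms. These factors sum to $O(\log^2M)$, so

$$
\operatorname{Var}U_\lambda\lesssim\frac{R^{2d+n}}{B\Delta^2}\big(1+NR^{n+2s}\big)\lesssim K^2\Delta^{d-1}M^{-n/2}.
$$

**5) Conclusion.** Inserting these bounds in (5.3) and averaging over the blocks, we obtain

$$
\mathbb E\|\widehat f-f\|^2\lesssim K^{-2s}+\frac{K^{n+2}\Delta^{d-1}}{N_*}+\eta^2\Delta^{d-2}.
$$

The choices of $K$ give the result. ∎

**Corollary 5.3.** *Project $(\widehat a,\widehat b)$ in $L^2$ on the closed convex set of coefficients allowed in $\Theta$. Let $\widehat X$ solve the resulting SDE in $\mathbb R^n$, with the same initial point and Wiener process as a new solution $X$ of (1.1), independent of the data. Then*

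$$
\mathbb E\sup_{t\le1}|\widehat X(t)-X(t)|^2\lesssim r_a^2+r_b^2.
$$

*Proof.* The projection does not increase the error, and it makes $\widehat b$ and $\sqrt{\widehat a}$ uniformly Lipschitz. Doob's and Grönwall's inequalities bound the left-hand side by

$$
C\,\mathbb E\int_0^1\big(|\widehat b-b|^2+|\widehat a-a|^2\big)(t,X(t))\,dt.
$$

It remains to use $\rho\le C$. ∎

### 5.2. The information contained in the snapshots

Write $\nabla^\perp=(\partial_2,-\partial_1,0,\dots,0)$. Consider a segment $(a+\theta\dot a,\,b+\theta\dot b,\,1)$, $\theta\in[0,1]$, of smooth elements of $\Theta$ which satisfies the following assumption.

**(A)** Along the segment, the drift and the rows of the diffusion matrix are divergence free, and the diffusion matrix lies between $0.95I$ and $1.05I$. Moreover, $\dot b=\nabla^\perp\psi$ for a smooth periodic function $\psi$.

Under (A), all marginal densities are equal to $1$.

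**Theorem 5.4.** *Under (A), the Fisher information of the snapshots satisfies, for every $N$,*

$$
I(\theta)\le CN_*\sum_{\ell=0}^{M-1}\ \sup_{t\in[t_\ell,t_{\ell+1}]}\Big(\|\dot a(t,\cdot)\|^2+\Delta\log M\,\|\dot b(t,\cdot)\|^2\Big).
$$

*The factor $\log M$ can be omitted unless $M^{n/2}<N<CM^{n/2}\log M$.*

*Proof.* By (3.1), the score is a sum of martingale differences. Since the marginals do not depend on $\theta$, each difference is the score of a pair $(\mathcal X_\ell,\mathcal X_{\ell+1})$. By Lemma 4.1, it suffices to bound $N|\Lambda(\dot p)|$ for one transition, say $p=p_{0,\Delta}$. Set $\nu=NM^{-n/2}$, and let $A_0,B_0$ be the suprema of $\|\dot a(t,\cdot)\|$ and $\|\dot b(t,\cdot)\|$ over $[0,\Delta]$.

**1) Duhamel's formula.** For $0<t<\Delta$ and $z\in\mathbb T^n$, put

$$
\alpha=p_{0,t}(\cdot,z),\qquad \beta=p_{t,\Delta}(z,\cdot),\qquad \gamma=\Gamma_{\Delta/20}(\cdot-z).
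$$

All three are probability densities, because the Lebesgue measure is invariant. Below, derivatives act on $z$ and repeated indices are summed. Duhamel's formula and an integration by parts give $\dot p=\dot p_a+\dot p_b$, where

$$
\dot p_a=-\frac12\int_0^\Delta\!\!\int\dot a_{ij}\,\partial_i\alpha\otimes\partial_j\beta\,dz\,dt,\qquad
\dot p_b=\int_0^\Delta\!\!\int\dot b_i\,\alpha\otimes\partial_i\beta\,dz\,dt.
$$

By (2.2), with all Gaussians centered at $z$,

$$
\alpha+\sqrt t\,|\nabla\alpha|\le C\Gamma_{1.1t},\quad
\beta+\sqrt{\Delta-t}\,|\nabla\beta|\le C\Gamma_{1.1(\Delta-t)},\quad
\gamma+\sqrt\Delta\,|\nabla\gamma|\le C\Gamma_{\Delta/10}.
$$

**2) A bound for products.** Call a family $E_z(x,y)$ *local* if its modulus is bounded by a sum of at most two terms

$$
C\,\Gamma_\tau(x-z)\Gamma_{\tau'}(y-z),\qquad \Delta/10\le\tau+\tau'\le1.2\Delta.
$$

Call it *spread* if, in addition, $\tau,\tau'\ge\Delta/10$ in each term.

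For a local family and $g\in L^2$, the Cauchy–Schwarz inequality in $z$ and Lemma 3.3 give, term by term,

$$
\Big\|\int|g(z)||E_z|\,dz\Big\|_{\mathcal H}^2\le C\|g\|^2\int\frac{\Gamma_{\tau+\tau'}^2}{\Gamma_{0.8\Delta}}\le C\|g\|^2. \tag{5.4}
$$

For a spread family, the inequality $\Gamma_\tau^2\le C\tau^{-n/2}\Gamma_{\tau/2}$ gives

$$
\|E_z\|_{\mathcal H}^2\le C\Delta^{-n}\int\frac{\Gamma_{(\tau+\tau')/2}}{\Gamma_{0.8\Delta}}\le CM^{n/2}.
$$

Let $E^1$ be local and $E^2,\dots,E^k$ be spread. Expanding the square and using these two bounds,

$$
\Big\|\int g(z)E_z^1\cdots E_z^k\,dz\Big\|^2_{\mathcal H^{\otimes k}}
=\iint g(z)g(z')\prod_{i=1}^k\langle E^i_z,E^i_{z'}\rangle_{\mathcal H}\,dz\,dz'
\le C^kM^{n(k-1)/2}\|g\|^2.
$$

Centering each factor does not increase this norm. By Lemma 4.1, there is $C_0\ge1$ such that, for $k\le N$,

$$
N\Big|\int g(z)\,\Lambda\big(E_z^{1\circ}\cdots E_z^{k\circ}\big)\,dz\Big|\le M^{n/4}\,\nu\Big(\frac{C_0k}\nu\Big)^{k/2}\|g\|. \tag{5.5}
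$$

For $k=2$, the right-hand side does not depend on $N$.

Inequality (5.4) also gives $\|\dot p_a\|_{\mathcal H}\le CA_0$ and $\|\dot p_b\|_{\mathcal H}\le C\sqrt\Delta B_0$. Hence

$$
N|\Lambda(\dot p_a)|\le C\sqrt N\,A_0,\qquad N|\Lambda(\dot p_b)|\le C\sqrt{N\Delta}\,B_0. \tag{5.6}
$$

This settles the case $\nu\le1$. From now on, $\nu>1$.

**3) Products of functions with zero integral.** Write $\gamma\otimes\gamma=1+u$, with $u\in\mathcal H_0$. If $\int f=\int f'=0$, the rule (4.1) gives

$$
f\otimes f'\equiv(f\otimes\gamma)(\gamma\otimes f')-(f\otimes f')\,u. \tag{5.7}
$$

Both terms on the right are products of two elements of $\mathcal H_0$.

Take $f=\sqrt t\,\partial_i\alpha$ and $f'=\sqrt{\Delta-t}\,\partial_j\beta$. The families $f\otimes f'$, $f\otimes\gamma$ and $\gamma\otimes f'$ are local. One of the last two is spread, since $t\ge\Delta/2$ or $\Delta-t\ge\Delta/2$. The family $\gamma\otimes\gamma$ is also spread. Applying (5.5) with $k=2$, and integrating $(t(\Delta-t))^{-1/2}$ in time, we get

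$$
N|\Lambda(\dot p_a)|\le CM^{n/4}A_0.
$$

For the drift, $\operatorname{div}\dot b=0$ gives

$$
\int\dot b_i\,\alpha\otimes\partial_i\beta\,dz
=\int\dot b_i\Big[(\alpha-\gamma)\otimes\partial_i\beta-\partial_i\gamma\otimes(\beta-\gamma)+\gamma\otimes\partial_i\gamma\Big]dz.
$$

The argument just given applies to the first two terms, which contribute at most $CM^{n/4}\sqrt\Delta\,B_0$.

**4) The flux term.** It remains to treat $v_i=\gamma\otimes\partial_i\gamma$. By (5.6), we may assume $\nu\ge C_1\log M$, with $C_1$ large. We correct $v_i$ by terms of higher degree, so that it becomes almost a gradient. Let $m=\lfloor\nu/(e^2C_0)\rfloor\le N$, and define

$$
T(u)=\sum_{k=0}^{m-1}(-u)^k,\qquad \omega_i(z)=\Lambda\big(v_iT(u)\big).
$$

By (5.5),

$$
N\Big|\int\dot b_i\big(\Lambda(v_i)-\omega_i\big)\,dz\Big|
\le\frac{CM^{n/4}B_0}{\sqrt\Delta}\sum_{k=2}^m\nu\Big(\frac{C_0k}\nu\Big)^{k/2}
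\le\frac{CM^{n/4}B_0}{\sqrt\Delta}, \tag{5.8}
$$

because the $k$-th summand is at most $C_0ke^{2-k}$.

Put $v_j'=\partial_j\gamma\otimes\gamma$ and $w_{ji}=\partial_j\gamma\otimes\partial_i\gamma$. Then

$$
\partial_j\omega_i=\Lambda\Big((w_{ji}+\gamma\otimes\partial_{ij}\gamma)\,T(u)+v_i(v_j+v_j')\,T'(u)\Big).
$$

The rule (4.1) gives $v_iv_j'\equiv w_{ji}(1+u)$. Moreover, $(1+u)T(u)=1-(-u)^m$. The terms which are symmetric in $(i,j)$ cancel in the curl, and we obtain

$$
\partial_j\omega_i-\partial_i\omega_j=m\,\Lambda\big((w_{ji}-w_{ij})(-u)^{m-1}\big).
$$

After subtracting from $\psi$ its mean in $(z_1,z_2)$, Poincaré's inequality gives $\|\psi\|\le B_0$. We integrate by parts and apply (5.5) with $k=m$:

$$
N\Big|\int\dot b_i\,\omega_i\,dz\Big|=N\Big|\int\psi\,(\partial_2\omega_1-\partial_1\omega_2)\,dz\Big|
\le\frac{CM^{n/4}B_0}{\Delta}\,m\nu e^{-m}.
$$

For $C_1$ large, $m\nu e^{-m}\le\sqrt\Delta$. Adding (5.8) and integrating over $[0,\Delta]$, we find $N|\Lambda(\dot p_b)|\le CM^{n/4}\sqrt\Delta\,B_0$. ∎

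### 5.3. Lower bounds and minimax rates

**Theorem 5.5.** *For every $N$,*

$$
\mathcal R_b\ge c\,(N_*\log M)^{-\sigma},\qquad \mathcal R_a\ge c\,\big((MN_*)^{-\sigma}+N^{-s/n}\big).
$$

*Proof.* Let $1/h$ be an integer. Partition $[0,1]\times\mathbb T^n$ into $h^{-n-2}$ cylinders of duration $h^2$ and side $h$. Let $\varphi_\lambda$ be rescaled copies of one nonzero smooth bump, supported in these cylinders. For $\theta_\lambda\in\{0,1\}$ and a small constant $\epsilon$, consider $\rho_0=1$ and either

$$
a=I,\qquad b=\epsilon h^{s+1}\sum_\lambda\theta_\lambda\nabla^\perp\varphi_\lambda,
$$

or

$$
b=0,\qquad a_{ij}=\delta_{ij}+\epsilon h^{s+2}\sum_\lambda\theta_\lambda\nabla_i^\perp\nabla_j^\perp\varphi_\lambda.
$$

Every edge of these hypercubes lies in $\Theta$ and satisfies (A). Changing one coordinate changes the coefficient by $c\epsilon^2h^{2s+n+2}$ in squared $L^2$ norm. By Assouad's lemma [22, Theorem 2.12], the risk is at least $c\epsilon h^s$, provided that neighboring laws are within $1/2$ in total variation.

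Their distance is at most $\frac12\int_0^1\sqrt{I(\theta)}\,d\theta$. If $h^2\ge\Delta$, a cylinder meets at most $CMh^2$ transitions. In the two cases, Theorem 5.4 then gives

$$
I(\theta)\le C\epsilon^2(N_*\log M)\,h^{2s+n+2},\qquad I(\theta)\le C\epsilon^2MN_*\,h^{2s+n+2}.
$$

We choose $1/h=\lceil(N_*\log M)^{\sigma/s}\rceil$ and $1/h=\lceil(MN_*)^{\sigma/s}\rceil$, respectively. Both are at most $\sqrt M$.

For the remaining term, drive two neighboring systems by the same initial points and noises. They agree unless a particle enters the cylinder on which they differ. A particle which enters it has probability at least $1/2$ of being within $Ch$ of its center at its final time. Since $\rho\equiv1$, the probability of entering is at most $Ch^n$. The total variation distance is thus at most $CNh^n$, and we may take $1/h=\lceil C'N^{1/n}\rceil$. ∎

The next theorem, proved in Section 8, shows that the terms of (1.2) which grow with $N$ are unavoidable.

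**Theorem 5.6.** *There are $s_0=s_0(n)$ and $A_1=A_1(n,s)$ such that, for $N\ge M^{s_0}$, we have $\mathcal R_b\ge c\,\epsilon_b$ and $\mathcal R_a\ge c\,\epsilon_a$, where*

$$
\epsilon_b\triangleq\frac12\wedge\frac{NM^{-s-(n-1)/2}}{(\log M)^{A_1}},\qquad
\epsilon_a\triangleq\frac12\wedge\frac{NM^{-s-n/2}}{(\log M)^{A_1}}.
$$

We can now state the main result.

**Theorem 5.7.** *Let $n\ge2$, $L\ge2$, and let $s>2$ be a non-integer. For every $N$, we have $\mathcal R_b\lesssim r_b$ and $\mathcal R_a\lesssim r_a$. The reverse inequalities hold whenever $N\le M^s$ or $N\ge M^{s_0(n)}$. In particular, if $s\ge s_0(n)$, then for every $N$,*

$$
r_b\lesssim\mathcal R_b\lesssim r_b,\qquad r_a\lesssim\mathcal R_a\lesssim r_a.
$$

*Proof.* Combine Theorems 5.2, 5.5 and 5.6. If $N\le M^s$, the last terms in (1.2) are dominated by the first ones. Indeed, since $n\ge2$ and $\sigma<1/2$,

$$
M^{-(n-1)/2}\le M^{-n/4}\le N_*^{-\sigma},\qquad M^{-n/2}\le M^{-(n+2)/4}\le(MN_*)^{-\sigma}.\qquad∎
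$$

**Remark 5.8 (On the value of labels).** The Fisher information of a labeled transition is $N\|\dot p\|_{\mathcal H}^2$, which was bounded before (5.6). For $N\le M^{n/2}$, Theorem 5.5 therefore also holds for labeled data. In this range, exact tracking improves the rates by at most logarithmic factors.

**Remark 5.9 (On the sample sizes of [5]).** For coefficients of class $C^{2m+1}$, the parameters of [5] correspond to $N\asymp M^{2m+n/2}$. With these sample sizes and $s$ slightly below $2m+1$, both $r_a$ and $r_b$ decay polynomially. If the snapshots come instead from independent populations, all equations satisfying (A) produce the same law for the data.

## 6. Computational Considerations

The likelihood (3.1) is a product of permanents, but the estimator requires neither a permanent nor a matching. The kernels $G$ do not depend on the data, and the fixed-point iteration for (5.1) converges geometrically. For fixed $n$ and $s$, direct computation of the responses takes $O(MN^2)$ kernel evaluations. Forming and solving the $K^2$ systems of normal equations takes $O(MNK^{2n}+K^{3n+2})$ operations.

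## 7. Conclusion and Perspectives

Unlabeled snapshots of a persistent population allow one to learn a general time-dependent elliptic SDE on the torus, including the components which leave no trace in its marginals. The effective number of trajectories is $N\wedge M^{n/2}$, until the uncertainty on the density hides the fluctuations.

Several questions remain open. We have not determined the logarithmic factors or optimized $s_0(n)$. For $s<s_0(n)$, the necessity of the last terms in (1.2) is not established in the range $M^s<N<M^{s_0}$. Unbounded domains, localization errors and interacting particles are natural next cases.

## 8. Details on Very Large Populations

Throughout this section, $N\ge M^{s_0}$. A quantity is *moderate* if it is bounded by $M^C$, with an exponent which depends only on $n$. It is *negligible* if it decays faster than every power of $M$, uniformly in $N$.

The symbol $\delta$ denotes a moderate multiple of $N^{-1/2}$, and may be enlarged finitely many times. In particular, $\sqrt N\delta^2$ and $N\delta^3$ are again of the form $\delta$. We choose $s_0(n)$ last, so that every $\delta$ is at most $1/M$.

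### 8.1. Exchanges along chains of particles

We first extend the bounds of Section 4 to functions which are not concentrated near the diagonal.

**Lemma 8.1.** *Let $p$ be the density of $(X(t_\ell),X(t_{\ell+1}))$ under an element of $\Theta$. If $j\le3$ and $Q(z_1,\dots,z_j)$ has zero integral in each $z_i$, then $|\Lambda(Q)|\le\delta^j\|Q\|$.*

*If both marginals of $q$ vanish, $\int q'=0$, and $\check q(z_1,z_2)\triangleq q(x_1,y_2)$, then*

$$
|\Lambda(q)|\le\delta^2\|q\|,\qquad |\Lambda(qq')|\le\delta^3\|q\|\|q'\|,\qquad |\Lambda(q)-\Lambda(\check q)|\le\delta^3\|q\|. \tag{8.1}
$$

*Proof.* Using $\mathcal H=\mathbb R1\oplus\mathcal H_0$, expand any tensor as $Z=\sum_kZ_k$, with $Z_k\in\mathcal H_0^{\otimes k}$. Define the submultiplicative norm

$$
[Z]\triangleq\sum_k\big(M/\sqrt N\big)^k\,\|Z_k\|_{\mathcal H^{\otimes k}}.
$$

By Lemma 4.1, $|\Lambda(Z)|\le[Z]$ whenever $Z$ has degree at most $M^2$.

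Partition $\mathbb T^n$ into cubes of side $1/\lceil\sqrt M\rceil$. By (2.1) and (2.2), $p\ge c$ on products of equal or adjacent cubes, and $p\ge e^{-CM}$ everywhere.

Suppose first that $q\in L^2$ is supported in a product of two cubes. Join the first to the second by a chain of $h\le C\sqrt M$ steps between adjacent cubes. Let $\gamma_0,\dots,\gamma_h$ be the uniform densities on the cubes of this chain. Set

$$
U=\prod_{i=0}^h(\gamma_i\otimes\gamma_i),\qquad
U'=\prod_{i=0}^{h-1}(\gamma_i\otimes\gamma_{i+1}),\qquad
\widetilde q(z_1,z_2)=q(x_1,y_2)\gamma_0(y_1)\gamma_h(x_2).
$$

Exchanging $y$-variables along the chain gives $qU\equiv\widetilde qU'$. Therefore

$$
q\equiv\Phi q\triangleq\widetilde q\,U'\sum_{i<M}(1-U)^i+q\,(1-U)^M.
$$

The lower bounds on $p$ give

$$
[U-1]+[U'-1]\le\delta,\qquad \big[\widetilde q-\textstyle\int q\big]\le\delta\|q\|,\qquad [q]\le e^{CM}\|q\|.
$$

Since $e^{CM}\delta^M\le\delta$, it follows that $[\Phi q-\int q]\le\delta\|q\|$. Summing over pairs of cubes extends $\Phi$ linearly to $L^2$, with the same bound and with degree at most $CM^{3/2}$.

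On functions of zero integral, the component of degree $k$ of $\Phi$ is thus an operator of norm at most $\delta(M/\sqrt N)^{-k}$. Operator norms multiply under Hilbert tensor products, and the number of components is moderate. Hence

$$
|\Lambda(Q)|=|\Lambda(\Phi^{\otimes j}Q)|\le\delta^j\|Q\|.
$$

Finally, let $\mathsf m$ be the uniform density on $\mathbb T^{2n}$. One exchange gives $q\mathsf m\equiv\check q$, that is,

$$
q\equiv\check q-q\,(\mathsf m-p).
$$

If the marginals of $q$ vanish, both terms have zero integral in each particle variable. Since $\|\mathsf m-p\|$ is moderate, the first two bounds in (8.1) follow. The third follows from the second, with $q'=\mathsf m-p$. ∎

### 8.2. Proof of Theorem 5.6

We construct a path of priors on $\Theta$ along which the coefficients move, while the law of the data barely changes.

**1) A Gaussian model.** For $\theta\in[0,1]$, let

$$
a^\theta=(1+\theta\epsilon_a)I,\qquad b^\theta=(\theta\epsilon_b,0,\dots,0),
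$$

with generator $\mathcal L_\theta$. Let $\mathcal V\subset L^2$ be the space of real trigonometric polynomials with frequencies $0<|k|\le J_1\triangleq\sqrt M\log M$. On $\mathcal V$, the operator $T=e^{\Delta\mathcal L_\theta^*}$ has Fourier multipliers

$$
\lambda_k=\exp\big(-2\pi^2\Delta(1+\theta\epsilon_a)|k|^2-2\pi i\Delta\theta\epsilon_bk_1\big).
$$

Let $\mathsf C_\theta$ be the covariance, on $\mathcal V^{M+1}$, of the stationary Gaussian autoregression with coefficient $T$ and identity marginal covariance. Its $k$-th mode has spectral density

$$
f_{\theta,k}(\omega)=\frac{1-|\lambda_k|^2}{|e^{i\omega}-\lambda_k|^2},\qquad|\omega|\le\pi.
$$

Put $\kappa=1\wedge\Delta|k|^2$. Then $1-|\lambda_k|\asymp\kappa$ and $|e^{i\omega}-\lambda_k|\asymp\kappa+|\omega|$. Differentiating in the modulus and in the argument of $\lambda_k$ gives

$$
|\partial_\theta f_{\theta,k}|\le d_k(\omega)\triangleq C\Big(\frac{\epsilon_a\kappa}{(\kappa+|\omega|)^2}+\frac{\epsilon_b\Delta|k|\kappa}{(\kappa+|\omega|)^3}\Big).
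$$

Let $\pi_\theta$ be the law of a centered stationary Gaussian sequence $\zeta=(\zeta_0,\dots,\zeta_M)\in\mathcal V^{M+1}$ with spectral densities

$$
2d_k+f_{0,k}-f_{\theta,k}\in[d_k,3d_k],
$$

the modes being independent up to conjugation. Its covariance $\mathsf D_\theta$ satisfies

$$
\dot{\mathsf D}_\theta=-\dot{\mathsf C}_\theta,\qquad -\mathsf D_\theta\preceq\dot{\mathsf C}_\theta\preceq\mathsf D_\theta. \tag{8.2}
$$

The dimension of $\mathcal V^{M+1}$ and the norms of $\mathsf C_\theta^{-1}$, $\dot{\mathsf C}_\theta$ and $\mathsf D_\theta$ are moderate.

**2) Turning $\zeta$ into an SDE.** Let $\Delta_x$ be the Laplacian, and put

$$
\|\zeta\|_*=\max_\ell\|\zeta_\ell\|_\infty+M\max_\ell\|\Delta_x^{-1}(\zeta_{\ell+1}-\zeta_\ell)\|_\infty.
$$

The pointwise variances of these fields are at most

$$
C\sum_k\int_{-\pi}^\pi\Big(1+\frac{M^2\omega^2}{|k|^4}\Big)d_k\,d\omega
\lesssim\sum_k\Big(\frac{\epsilon_aM}{|k|^2}+\frac{\epsilon_b}{|k|}\Big)
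\lesssim\epsilon_aM^{n/2}+\epsilon_bM^{(n-1)/2},
$$

where we used $n\ge2$. The supremum of an element of $\mathcal V$ is comparable to its maximum on a grid of $CJ_1^n$ points. By Gaussian tails, there is $C_2=C_2(n)$ such that $\pi_\theta(\|\zeta\|_*>v)$ is negligible, where

$$
v\triangleq\big(\epsilon_aM^{n/2}+\epsilon_bM^{(n-1)/2}\big)^{1/2}(\log M)^{C_2}.
$$

Note that $v$ is moderate.

Let $\|\zeta\|_*\le2v$. Fix a smooth function $\vartheta:[0,1]\to[0,1]$, equal to $0$ near $0$ and to $1$ near $1$. On $[t_\ell,t_{\ell+1}]$, set

$$
\zeta(t)=\zeta_\ell+\vartheta\big(M(t-t_\ell)\big)(\zeta_{\ell+1}-\zeta_\ell),
$$

and define

$$
\rho=1+\frac{\zeta}{\sqrt N},\qquad \psi=2\Delta_x^{-1}(\partial_t-\mathcal L_\theta^*)\zeta,\qquad a=a^\theta+\frac{\psi}{\sqrt N\rho}\,I,\qquad b=b^\theta.
$$

By substitution, $\rho$ solves the Fokker–Planck equation with coefficients $(a,b)$.

The operator $\Delta_x^{-1}\partial_1$ is bounded on $L^\infty$, so $|\zeta|+|\psi|\le Cv$. Each space derivative costs a factor $CJ_1$, by Bernstein's inequality, and each time derivative costs $CM\le CJ_1^2$. Hence

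$$
N^{-1/2}\big(\|\zeta\|_s+\|\psi\|_s\big)\le CN^{-1/2}vJ_1^s\le C(\log M)^{C_2+s-A_1/2}.
$$

With $A_1=2(C_2+s+1)$, we obtain

$$
(a,b,\rho_0)\in\Theta,\qquad \|a-a^\theta\|_\infty=o(M^{-s/2}). \tag{8.3}
$$

Let $P_{\theta,\zeta}$ be the corresponding density (3.1).

Let $p$ be the density of $(X(t_\ell),X(t_{\ell+1}))$. It depends only on $(\theta,\zeta_\ell,\zeta_{\ell+1})$. Let $\bar p$ be its value at $\zeta=0$. We claim that

$$
\|p-\bar p\|+\|\partial_\theta(p-\bar p)\|+\|\nabla_\zeta p\|\le\delta. \tag{8.4}
$$

Indeed, $\rho-1$, $a-a^\theta$ and their first derivatives in $(\theta,\zeta)$ have spatial $C^{n+8}$ norms at most $\delta$. For such coefficients, energy estimates give

$$
\|P_{t,t+\tau}\|_{H^i\to H^{i'}}\le C\tau^{-(i'-i)/2},\qquad -4\le i\le i'\le n+4.
$$

By Duhamel's formula, the first two derivatives of $P_{t_\ell,t_{\ell+1}}$ with respect to the coefficients are integrals of products of at most three propagators, separated by second-order operators. One of the propagators spans a time at least $\Delta/3$. These derivatives therefore map $L^2$ to $H^n$, with norms bounded by a moderate factor times the $C^{n+8}$ norms of the perturbations. The embedding $H^n\subset L^2$ is Hilbert–Schmidt, so their kernels obey the same bounds in $L^2$. This proves (8.4).

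**3) The scores are almost Gaussian.** Define the statistic $\xi\in\mathcal V^{M+1}$ by

$$
\langle\xi_\ell,f\rangle=N^{-1/2}\sum_{x\in\mathcal X_\ell}f(x),\qquad f\in\mathcal V.
$$

It has mean $\zeta$ and moderate variance. Put $g=\mathsf C_\theta^{-1}(\xi-\zeta)$. We claim that

$$
\nabla_\zeta\log P_{\theta,\zeta}=g+E_1,\qquad
\partial_\theta\log P_{\theta,\zeta}=\tfrac12\langle g,\dot{\mathsf C}_\theta g\rangle-\tfrac12\operatorname{tr}(\dot{\mathsf C}_\theta\mathsf C_\theta^{-1})+E_2, \tag{8.5}
$$

where $E_1,E_2$ have $L^2(P_{\theta,\zeta})$ norms at most $\delta$ plus a negligible term.

The leading terms in (8.5) are the scores of $\mathcal N(\zeta,\mathsf C_\theta)$, evaluated at $\xi$. Both models are Markov. Each density is thus the product of the densities of consecutive pairs, divided by those of the interior single times. It suffices to compare the scores of these factors.

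For a single time, both $\theta$-scores vanish. In a unit direction $f\in\mathcal V$, the true score is $N^{-1/2}\sum_{x\in\mathcal X_\ell}f(x)/\rho_{t_\ell}(x)$, and the Gaussian score is $\langle f,\xi_\ell-\zeta_\ell\rangle$. These are normalized sums of independent centered variables which differ by at most $\delta$.

For a pair of times, write

$$
Z=(\xi_\ell-\zeta_\ell,\ \xi_{\ell+1}-\zeta_{\ell+1}),\qquad \Sigma=\begin{pmatrix}I&T^*\\T&I\end{pmatrix}.
$$

The norm of $\Sigma^{-1}$ is at most $CM$. Identify $h=(h_1,h_2)\in\mathcal V^2$ with the function $h_1(x)+h_2(y)$, and let $q_h$ be the pointwise product of $p$ and $h-\int hp$. For moderate $h,h'$, the symmetry of $F$ gives

$$
\sqrt N\Lambda(q_h)=\mathbb E\big[F\langle h,Z\rangle\big],\qquad
N\Lambda(q_hq_{h'})=\mathbb E\big[F\big(\langle h,Z\rangle\langle h',Z\rangle-\langle h,\Sigma h'\rangle\big)\big]+O(\delta). \tag{8.6}
$$

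For the second identity, average over ordered pairs of distinct particles. The omitted diagonal is an empirical mean, which is within $\delta$ of $\langle h,\Sigma h'\rangle$ in $L^2$, by (8.4).

Now let $q$ have moderate norm, and suppose that its pair of marginals is an element $h\in\mathcal V^2$. The pointwise product of $\bar p$ and $\Sigma^{-1}h$ has the same marginals. By (8.4), the marginals $f_1,f_2$ of $q-q_{\Sigma^{-1}h}$ have zero mean and norm at most $\delta$. Setting $q^{(1)}=f_1(x)+f_2(y)$, we obtain

$$
q=q_{\Sigma^{-1}h}+q^{(0)}+q^{(1)}, \tag{8.7}
$$

where $q^{(0)}$ is moderate and has zero marginals, $\int q^{(1)}=0$, and $\|q^{(1)}\|\le\delta$.

For the score in a unit direction $h$, apply (8.7) to $q=\sqrt N\,\partial_hp$, whose marginals are $h$. Lemma 8.1 and (8.6) give

$$
N\Lambda(\partial_hp)=\mathbb E\big[F\langle\Sigma^{-1}h,Z\rangle\big]+O(\delta).
$$

For the $\theta$-score, note that $\partial_\theta p$ has zero marginals. Let $(e_i)$ be an orthonormal basis of $\mathcal V$. By (8.4), $\partial_\theta p$ differs from $\sum_ie_i\otimes\dot Te_i$ by a function with zero marginals. Its norm is at most $\delta$, plus a negligible term due to the frequencies $|k|>J_1$. Up to errors of these two kinds, (8.1), (8.7) and (8.6) give in turn

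$$
\begin{aligned}
N\Lambda(\partial_\theta p)&\approx N\sum_i\Lambda\big(e_i(x_1)\,(\dot Te_i)(y_2)\big)\\
&\approx N\sum_i\Lambda\big(q_{\Sigma^{-1}(e_i,0)}\,q_{\Sigma^{-1}(0,\dot Te_i)}\big)\\
&\approx\mathbb E\Big[F\Big(\tfrac12\langle\Sigma^{-1}Z,\dot\Sigma\Sigma^{-1}Z\rangle-\tfrac12\operatorname{tr}(\dot\Sigma\Sigma^{-1})\Big)\Big].
\end{aligned}
$$

In the second line, each term containing $q^{(0)}$ or $q^{(1)}$ is at most $N\delta^3$, by Lemma 8.1.

In both cases, the expression which multiplies $F$ is the Gaussian score of the pair. It is a function of the two snapshots. Taking the supremum over $F$ proves (8.5).

**4) Integration over the prior.** Let $g_0=-\mathsf D_\theta^{-1}\zeta$, and define the vector field

$$
V=\tfrac12\dot{\mathsf C}_\theta(g-g_0).
$$

Since $\dot{\mathsf D}_\theta=-\dot{\mathsf C}_\theta$, direct differentiation gives

$$
\operatorname{div}_\zeta V+\langle V,g+g_0\rangle=\tfrac12\langle g,\dot{\mathsf C}_\theta g\rangle-\tfrac12\operatorname{tr}(\dot{\mathsf C}_\theta\mathsf C_\theta^{-1})+\partial_\theta\log\pi_\theta.
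$$

Together with (8.5), this yields

$$
\partial_\theta(\pi_\theta P_{\theta,\zeta})=\operatorname{div}_\zeta(V\pi_\theta P_{\theta,\zeta})+\big(E_2-\langle V,E_1\rangle\big)\pi_\theta P_{\theta,\zeta}. \tag{8.8}
$$

The second moment of $V$ on $\{\|\zeta\|_*\le2v\}$ is moderate. This is clear for the part containing $g$. For the other part, (8.2) gives $\mathbb E|\dot{\mathsf C}_\theta g_0|^2\le\operatorname{tr}\mathsf D_\theta$.

Define

$$
\chi(\zeta)=1\wedge(2-\|\zeta\|_*/v)_+,\qquad \mu_\theta=\int\chi\,\pi_\theta P_{\theta,\zeta}\,d\zeta.
$$

The mass of $\mu_\theta$ is $1-o(1)$. The gradient of $\chi$ is polynomially bounded, and it is supported on a set of negligible probability. Multiply (8.8) by $\chi$, integrate by parts in $\zeta$, and apply the Cauchy–Schwarz inequality. This bounds $\|\partial_\theta\mu_\theta\|_{L^1}$ by $\delta$ plus a negligible term. Hence

$$
\|\mu_1-\mu_0\|_{L^1}=o(1).
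$$

The two mixtures are therefore asymptotically indistinguishable. Their drifts are at distance $\epsilon_b$, so the usual reduction to testing [22, Section 2.7.4] gives $\mathcal R_b\ge c\epsilon_b$.

If $\epsilon_a\ge M^{-s/2}$, then (8.3) shows that their diffusion matrices are at distance at least $\epsilon_a/2$, and so $\mathcal R_a\ge c\epsilon_a$. Otherwise, the same bound follows from Theorem 5.5, since $(MN_*)^{-\sigma}\ge M^{-s/2}$. ∎

## Appendix A. Proofs of Section 3

*Proof of Lemma 3.1.* Put $w_\tau=X(t+\tau)-x$. All its moments satisfy $\mathbb E|w_\tau|^k\le C_k\tau^{k/2}$. We claim that, for every polynomial $Q(\tau,w)$ and every integer $j\ge0$,

$$
\mathbb EQ(\tau,w_\tau)=\text{(a polynomial in }\tau)+O\big(\tau^{j\wedge(1+s/2)}\big),
$$

with degree, coefficients and remainder bounded uniformly in $(t,x)$ and on $\Theta$.

The case $j=0$ is immediate. For the induction step, Itô's formula gives

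$$
\mathbb EQ(\tau,w_\tau)=Q(0,0)+\int_0^\tau\mathbb E\big[(\partial_u+\mathcal L)Q(u,w_u)\big]\,du.
$$

Replace $a,b$ by their parabolic Taylor polynomials at $(t,x)$. The remainders are $O((|w_u|+\sqrt u)^s)$, so the integrand changes by $O(u^{s/2})$. The induction hypothesis applies to what remains, which proves the claim.

For $Q=P$ and large $j$, the polynomial has constant term $0$ and linear coefficient $f(t,x)$. The choice of the $c_i$ concludes the proof. ∎

*Proof of Lemma 3.2.* By (2.2) and Young's inequality, $P_{t,t+\tau}$ and its adjoint are bounded on $L^2$. They map $L^2$ to $H^1$ with norm at most $C\tau^{-1/2}$. Multiplication by $\rho_t$ is bounded on $H^1$, and $I-\Pi_K$ maps $H^1$ to $L^2$ with norm at most $C/K$.

Let $t''$ be the midpoint of $[t,t']$. The operators $(I-\Pi_K)\rho_tP_{t,t''}$ and $P_{t'',t'}(I-\Pi_K)$ then both have norm at most $C\min\{1,K^{-1}(t'-t)^{-1/2}\}$. Their product is the operator in the statement. ∎

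*Proof of Lemma 3.3.* We work on $\mathbb R^n$, with $t=0$ and $y=0$. For $0\le\tau\le0.9\Delta$, the function

$$
u(\tau,x)=p_{0.9\Delta-\tau,\Delta}(x,0)
$$

solves $\partial_\tau u=\mathcal Lu$. By (2.2), $u\ge c\Delta^{-n/2}$ for $|x|\le\sqrt\Delta$. Consider

$$
\underline u(\tau,x)=\Delta^{-n/2}(\Delta/\tau)^\kappa\exp\big(-|x|^2/(1.8\tau)\big).
$$

Since $a\succeq0.95I$,

$$
\frac{(\mathcal L-\partial_\tau)\underline u}{\underline u}\ge\Big(\frac{0.95}{0.81}-\frac1{0.9}\Big)\frac{|x|^2}{2\tau^2}+\frac{\kappa-C}\tau-\frac{C|x|}\tau,
$$

which is non-negative for a large constant $\kappa$.

In the region $|x|\ge\sqrt\Delta$, the function $\underline u$ vanishes at $\tau=0$ and at infinity. It is at most $C\Delta^{-n/2}$ on the lateral boundary. The maximum principle gives $u\ge c\,\underline u$ in this region. Taking $\tau=0.9\Delta$ and periodizing proves the lemma. ∎
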